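# Small Timing Errors Turn a Dynamic User Equilibrium into a Finite Timetable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Friesz and Yao (2013) use a link model that admits Dirac masses of traffic, and show that departure rates in a *simultaneous route-and-departure choice dynamic user equilibrium* (SRDC-DUE) are nevertheless bounded. We ask whether drivers still avoid bunching when each misses her planned departure time by a Gaussian error of standard deviation $\sigma$. They do not. On every network of Vickrey queues an equilibrium exists, and every equilibrium uses only finitely many planned departure times. At a bottleneck with demand $Q$ and capacity $M$, we prove that their number has exact order $(Q/M\sigma)^{4/3}$. This timetable thins out at the start, the peak and the end of the rush. Elsewhere the flow it produces matches Vickrey's solution up to an error smaller than any power of $\sigma$.

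## 1. Introduction

A dynamic user equilibrium is a pattern of routes and departure times from which no traveler wishes to deviate. Friesz et al. (1993) formulated it as a variational inequality. Early existence results, such as that of Zhu and Marcotte (2000) for route choice, assumed bounded path flows. Han, Friesz and Yao (2013) derived the bound from behavior. If too many drivers leave together, the last ones pay more than the first, so every equilibrium path flow satisfies

$$h_p(t)\ \le\ \bar h\ \doteq\ M^{max}\,\phi'_{max}/\psi'_{min}. \tag{1}$$

Here $M^{max}$ is the largest link capacity, and the other two constants bound the slopes of the departure and arrival costs.

### 1.1. Departure choice with imperfect timing

The argument for (1) lets a driver slip ahead of a crowd by leaving an instant earlier. Real drivers lack that precision. We therefore add a small independent Gaussian error to each planned departure time, and ask how the plans are distributed in equilibrium. The answer has three parts.

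1. On a general network, equilibria exist and consist of finitely many Dirac masses. Thus (1) fails completely for the plans, while the realized flows satisfy it up to a factor $2\sqrt2$ (Theorem 4.1).
2. At Vickrey's bottleneck, every equilibrium has of order $\sigma^{-4/3}$ planned times. Their typical spacing is therefore much smaller than the error itself (Theorem 5.1).
3. Within distance $d\gg\sigma$ of the first, the on-time or the last departure, there are of order $(d/\sigma)^{4/3}$ planned times. In particular, the timetable becomes coarse where the queue is longest (Theorem 5.1).

### 1.2. Relation to earlier work

Existence without timing errors has also been studied by Meunier and Wagner (2010), Bressan and Han (2013) and Cominetti et al. (2015). The work closest to ours is Ghazanfari et al. (2021). They add random deviations to the plans in the model of Vickrey (1969), and show that in general an equilibrium can neither be pure nor have a continuous density. We know of no earlier description of the equilibria that do occur.

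Similar discreteness is known in information theory. Smith (1971) used analyticity to show that the optimal input of an amplitude-constrained Gaussian channel has finite support. Dytso et al. (2020) bounded its size by counting sign changes and complex zeros. We borrow both ideas in Theorem 4.1.

For that channel, Mattingly et al. (2018) and Abbott and Machta (2019) predicted the exponent $4/3$. Wang et al. (2025) proved a superlinear lower bound, using the principle that a flat output needs many atoms, and Firdaus et al. (2026) reached the exponent $4/3$. The preprints arXiv:2612.08808 and arXiv:2612.10235 treat the asymptotics of the count, the latter by heat flow.

Those results concern the maximizer of a concave functional and do not cover the bottleneck game. Here the cost passes through a queue whose busy periods are unknown, and we have neither an optimization principle nor uniqueness. Our lower bound comes from a weighted energy identity. Our upper bound comes from a comparison principle for Gaussian quadrature.

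### 1.3. Organization

Section 2 collects facts about Gaussian convolution. Section 3 defines the equilibrium, and Section 4 treats networks. The main result, Theorem 5.1, is proved in Section 5.

## 2. Mathematical preliminaries

Let $G_s(x)=(2\pi s)^{-1/2}e^{-x^2/2s}$ and $H_s\nu=G_s*\nu$. We consider signed measures $\nu$ for which
$$\|\nu\|_*\doteq\sup_x|\nu|([x,x+1])<\infty,$$
and we identify a function with the measure having that density. Then $H_s\nu$ is entire, and it vanishes identically only if $\nu=0$. The norm of $\mathcal L^2(\mathbb R)$ is written $\|\cdot\|$.

**Definition 2.1 (Sign changes).** $S(\nu;I)$ is the least $k$ such that the interval $I$ splits into $k+1$ intervals, single points allowed, on each of which $\nu$ is nonnegative or nonpositive.

**Fact 1** (Rule of signs; Karlin, 1968)**.** If $\nu\ne0$, then $H_s\nu$ has at most $S(\nu;\mathbb R)$ real zeros, counted with multiplicity.

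**Definition 2.2 (Gauss rule).** A *node set* $\mathbf z$ consists of points $z_1<\dots<z_{2n}$. Its *Gauss rule* $\mu_{\mathbf z}$ is a positive measure with $n$ atoms such that $H_1\mu_{\mathbf z}(z_k)=1$ for all $k$. We write $Z_{\mathbf z}(x)$ for the number of nodes, and $N_{\mathbf z}(x)$ for the number of atoms, in $(-\infty,x]$.

**Fact 2** (Karlin and Studden, 1966, Chapter II)**.** Every node set has a unique Gauss rule.

Indeed, the functions $G_1(z_k-\cdot)$ form a Chebyshev system. The vector of their Lebesgue integrals is interior to their moment cone on a large compact interval, and $\mu_{\mathbf z}$ is its lower principal representation. By Fact 1, the function $H_1\mu_{\mathbf z}-1$ has simple zeros at the nodes and no others. It is negative outside $[z_1,z_{2n}]$.

The next lemma is in the spirit of Markov's monotonicity theorem for quadrature nodes.

**Lemma 2.3.** *Let $j\ge0$ be an integer. If $Z_{\mathbf y}\le Z_{\mathbf z}+2j$ on $\mathbb R$, then $N_{\mathbf y}\le N_{\mathbf z}+j$ on $\mathbb R$.*

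*Proof.* First add two nodes to a set of $2n$ nodes. The difference of the two rules has at most $2n+1$ atoms, and its image under $H_1$ has $2n$ zeros. By Fact 1 the atoms interlace. So the count $N$ rises by $0$ or $1$ at each point.

Next, form $\mathbf z'$ by moving one node $z_k$ to $z_k'\in(z_k,z_{k+1})$, where $z_{2n+1}=\infty$. The function $d=H_1(\mu_{\mathbf z'}-\mu_{\mathbf z})$ vanishes at the other $2n-1$ nodes, and $d(z_k')=1-H_1\mu_{\mathbf z}(z_k')$ has sign $(-1)^k$. By Fact 1 the atoms interlace, these zeros are simple, and there are no others. Hence $d<0$ near $-\infty$, so the leftmost atom belongs to $\mu_{\mathbf z}$. Thus $N_{\mathbf z'}\le N_{\mathbf z}$.

The lemma is trivial if $\mathbf y$ has at most $2j$ nodes. Otherwise the hypothesis gives $y_{k+2j}\ge z_k$. Delete the first $2j$ nodes of $\mathbf y$, which lowers $N$ by at most $j$. Move the remaining nodes left onto $z_1,z_2,\dots$ in turn, and then add the missing nodes of $\mathbf z$. Neither operation lowers $N$. ∎

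We also need a local form of Fact 1. Its proof follows the classical argument for Sturm's theorem (see Matano, 1982).

**Lemma 2.4.** *For every $A>0$ there is an $r$ with the following property. If $\|\nu\|_*\le A$, and $|H_{1/2}\nu|\ge1/A$ at two points $y<y'$, then*
$$S(H_{1/2}\nu;[y,y'])\ \le\ S(\nu;[y-r,y'+r]).$$

*Proof.* Let $k\ge1$ be the left side. Choose $y=y_0<\dots<y_k=y'$ at which $H_{1/2}\nu$ has alternating signs $\epsilon_i$. Put $u_i(\cdot,s)=\epsilon_iH_s\nu$ for $0<i<k$, and
$$u_i(\cdot,s)=\epsilon_iH_s\nu-H_s\big(|\nu|\mathbf 1_{\{|x-y_i|>R\}}\big)\qquad(i=0,k).$$
For a suitable $R=R(A)$, all the numbers $u_i(y_i,\frac12)$ exceed some $\delta>0$.

Take a small $s_0>0$. Each $u_i$ is a bounded solution of the heat equation on $\mathbb R\times[s_0,\frac12]$. By the maximum principle, a path in $\{u_i>\delta\}$ joins $(y_i,\frac12)$ to some point $(e_i,s_0)$. Consecutive paths are disjoint, since $H_s\nu$ has opposite signs on them. Hence $e_0<\dots<e_k$.

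For $i=0,k$ we have $H_{s_0}(|\nu|\mathbf 1_{\{|x-y_i|\le R\}})(e_i)>\delta$. This forces $|e_i-y_i|\le R+1$ when $s_0$ is small. Let $r=R+2$, and let $\nu_0$ be the restriction of $\nu$ to $[y-r,y'+r]$. For small $s_0$ we have $|H_{s_0}(\nu-\nu_0)|<\delta$ at every $e_i$. So $H_{s_0}\nu_0$ has at least $k$ zeros, and Fact 1 applies. ∎

## 3. Dynamic user equilibrium with timing errors

Each origin-destination pair $(i,j)$ has a demand $Q_{ij}>0$ and a finite path set $\mathcal P_{ij}$. A *plan* is a vector $\mu=(\mu_p)$ of nonnegative measures on $\mathbb R$ with $\sum_{p\in\mathcal P_{ij}}\mu_p(\mathbb R)=Q_{ij}$. The *realized* departure rates are $h_p=H_{\sigma^2}\mu_p$.

Let $\tau_p(t,h)$ be the arrival time of a driver who enters path $p$ at time $t$. Her effective delay, and the expected effective delay of planning to leave at $x$, are
$$\Psi_p(t,h)=\phi_{ij}(t)+\psi_{ij}\big(\tau_p(t,h)\big),\qquad E_p(x,\mu)=\int G_{\sigma^2}(t-x)\,\Psi_p(t,h)\,dt .$$

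**Definition 3.1 ($\sigma$-equilibrium).** A plan is a $\sigma$-equilibrium if each $\mu_p$, $p\in\mathcal P_{ij}$, is concentrated on the set where $E_p(\cdot,\mu)$ equals
$$v_{ij}\doteq\inf\{E_q(x,\mu):q\in\mathcal P_{ij},\ x\in\mathbb R\}.$$

We make three assumptions.

**A1.** The functions $\phi_{ij},\psi_{ij}$ are Lipschitz, with $|\phi_{ij}'|\le\phi'_{max}$ and $\psi_{ij}'\ge\psi'_{min}>0$. Moreover, $\phi_{ij}(t)+\psi_{ij}(t)\to\infty$ as $|t|\to\infty$.

**A2.** There are constants $\bar D$ and $M^{max}$ such that $t\le\tau_p(t,h)\le t+\bar D$ and
$$\tau_p(t',h)-\tau_p(t,h)\ \ge\ \frac1{M^{max}}\int_t^{t'}h_p\qquad(t<t').$$

**A3.** Among plans supported in a fixed compact interval, $h^n\to h$ in $\mathcal L^2$ implies $\tau_p(t,h^n)\to\tau_p(t,h)$ for every $t$.

On a network of Vickrey queues, A2 follows from finite demand, finite capacities and the first-in-first-out rule. Assumption A3 is the continuity of path delays shown in Theorem 5.3 of Han, Friesz and Yao (2013) and its proof. Their compact horizon suffices here: such plans create no queue before some fixed time, and departures after $t+\bar D$ do not affect $\tau_p(t,h)$.

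## 4. Existence and finiteness on networks

We call the atoms of the measures $\mu_p$ *planned times*, and write $\#\mu$ for their total number.

**Theorem 4.1.** *Let A1–A3 hold and let $\sigma>0$. A $\sigma$-equilibrium exists. In every $\sigma$-equilibrium, each $\mu_p$ is a finite sum of Dirac masses, and $h_p\le2\sqrt2\,\bar h$. There are constants $c,C>0$ such that*
$$c\,\sigma^{-1}\le\#\mu\le C\sigma^{-2}\qquad(0<\sigma\le1).$$

*Proof.* There are three parts.

**Part 1.** By A1 and A2, $|E_p(x,\mu)-\phi_{ij}(x)-\psi_{ij}(x)|\le C(1+\sigma)$ for every plan. So there is a $T$, which can be taken the same for all $\sigma\le1$, such that
$$E_p(x,\mu)\ge E_p(0,\mu)+1\qquad(|x|\ge T). \tag{2}$$

Plans supported in $[-T,T]$ form a convex, weak-\* compact, metrizable set. On this set $\mu\mapsto h$ is continuous into $\mathcal L^2$. By A3 and dominated convergence, $E_p(x,\mu)$ is jointly continuous. The correspondence that sends $\mu$ to the minimizers of $\mu'\mapsto\sum_p\int E_p(x,\mu)\,d\mu_p'$ thus has a closed graph and nonempty convex values. It has a fixed point (Glicksberg, 1952), which is a $\sigma$-equilibrium by (2).

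**Part 2.** In any $\sigma$-equilibrium, $E_p-v_{ij}$ is entire. By (2), its real zeros lie in $(-T,T)$ and its value at $T$ is at least $1$. So it has finitely many real zeros. For $\sigma\le1$ it is bounded by $Ce^{8T^2/\sigma^2}$ on the disc $|z-T|\le4T$. Jensen's formula gives $\#\mu\le C\sigma^{-2}$.

**Part 3.** At an atom $x$ of $\mu_p$, A1 and A2 give
$$0=E_p'(x)=\int G_{\sigma^2}(t-x)\,d\Psi_p(t)\ \ge\ -\phi'_{max}+\frac{\psi'_{min}}{M^{max}}\,H_{2\sigma^2}\mu_p(x).$$
Hence $H_{2\sigma^2}\mu_p(x)\le\bar h$. Each atom therefore has mass at most $2\sqrt\pi\,\sigma\bar h$, and $\#\mu\ge c/\sigma$.

Now fix $t$. If there are atoms in $(-\infty,t]$, let $x$ be the last one. Since $G_{\sigma^2}\le\sqrt2\,G_{2\sigma^2}$, these atoms contribute at most $h_p(x)\le\sqrt2\,\bar h$ to $h_p(t)$. The same bound holds for the atoms to the right of $t$. ∎

## 5. The size of the timetable at a bottleneck

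Consider one link with capacity $M$ and demand $Q$. Travel time has unit cost $1$, earliness has unit cost $\beta\in(0,1)$, and lateness has unit cost $\gamma>0$. Without loss of generality, the free flow time and the target arrival time are zero. Then $\phi(t)=-t$ and $\psi(t)=t+\mathcal F(t)$, where $\mathcal F(t)=\max\{-\beta t,\gamma t\}$. The two slopes of $\psi$ are $\kappa_1=1-\beta$ and $\kappa_2=1+\gamma$.

Without errors, drivers leave at rate $M/\kappa_k$ during $I_k=[t_k,t_{k+1}]$, $k=1,2$, where
$$v^0=\frac{\beta\gamma}{\beta+\gamma}\,\frac QM,\qquad t_1=-v^0/\beta,\qquad t_2=-v^0,\qquad t_3=v^0/\gamma$$
(Vickrey, 1969; Arnott et al., 1990). The driver who leaves at $t_2$ meets the longest queue and arrives on time.

**Theorem 5.1 (The four-thirds law).** *There are constants $c,C>0$, depending only on $\beta$ and $\gamma$, such that every $\sigma$-equilibrium with $Q/(M\sigma)\ge C$ has the following properties.*

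*(a) The number of planned times satisfies*
$$c\Big(\frac Q{M\sigma}\Big)^{4/3}\le\#\mu\le C\Big(\frac Q{M\sigma}\Big)^{4/3}.$$

*(b) If $C\sigma\le d\le|I_k|$, then the number of planned times in $I_k$ within distance $d$ of a given endpoint lies between $c(d/\sigma)^{4/3}$ and $C(d/\sigma)^{4/3}$.*

*(c) If $t\in I_k$ is at distance at least $d\ge C\sigma$ from both endpoints, then a planned time lies within $C\sigma^{4/3}d^{-1/3}$ of $t$, and*
$$|h(t)-M/\kappa_k|\le CM\exp\big(-c(d/\sigma)^{2/3}\big).$$

### 5.1. Coarse structure of the rush

Measure time in units of $\sqrt2\sigma$ and vehicles in units of $\sqrt2\sigma M$. The capacity becomes $1$, the demand becomes $L=Q/(\sqrt2\sigma M)$, and $h=H_{1/2}\mu$. Throughout, $L$ is large. Constants may change from line to line, but never depend on $L$ or on the equilibrium.

The explicit solution of the Vickrey model is
$$\tau(t)=\sup_{s\le t}\Big\{s+\int_s^th\Big\},\qquad\Psi(t)=\psi(\tau(t))-t. \tag{3}$$
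Call $t$ *busy* if $\tau(t)>t$, and *idle* otherwise. At busy times $\tau'=h$. At almost every idle time $\tau'=1\ge h$. Each busy period begins at a zero of $h-1$.

Let $v$ be the equilibrium cost, and define $\lambda=(\psi\circ\tau)'$ and $F=H_{1/2}\Psi-v$. Then
$$F'=H_{1/2}\lambda-1,\qquad F\ge0,\qquad F=F'=0\ \text{ at planned times}. \tag{4}$$

**Lemma 5.2.** *The quantities $h$, $\lambda$ and $\|\mu\|_*$ are at most $C$. There are points $p_k=t_k+O(1)$, $k=1,2,3$, with $\tau(p_2)=0$, such that:*

*(i) all times in $[p_1+C,p_3-C]$ are busy, and all times outside $[p_1-C,p_3+C]$ are idle;*

*(ii) the planned times lie in $[p_1-C,p_3+C]$ and meet every subinterval of $[p_1,p_3]$ of length $C$;*

*(iii) $|\Psi-v|\le C$ on $[p_1,p_3]$.*

*Proof.* Theorem 4.1 bounds $h$, and hence $\lambda$ and $\|\mu\|_*$. So $\tau$, $\Psi$ and $F$ are $C$-Lipschitz, and $|\Psi-v-F|\le C$. It follows that $\Psi\ge v-C$ everywhere and $\Psi\le v+C$ at planned times.

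We also have $\Psi(t)\ge\max\{\mathcal F(t),\mathcal F(\tau(t))\}$, with equality at idle times. Set $p_1=-v/\beta$ and $p_3=v/\gamma$. Then $[p_1+C,p_3-C]$ is busy. Moreover, for every planned time $x$, both $x$ and $\tau(x)$ lie in $[p_1-C,p_3+C]$.

Let $x_-$ and $x_+$ be the first and last planned times. The integral of $h$ outside $[x_-,x_+]$ is $O(1)$, and $h\le\frac12$ outside $[x_--C,x_++C]$. By (3), no time before $x_--C$ is busy, and $\tau(t)\le\max\{t,\tau(x_+)+C\}$ for $t\ge x_+$. This proves (i).

Integrating $\tau'=h$ over $[p_1+C,p_3-C]$ gives $L=p_3-p_1+O(1)$. Hence $v=v^0+O(1)$, which locates $p_1$ and $p_3$. Since $p_1+C$ is busy, we also get $x_-=p_1+O(1)$.

Suppose that $x$ is a planned time, that $x<y\le p_3$, and that $(x,y)$ contains no planned time. At busy times $\lambda\le\kappa_2h$, and $h$ is small far from planned times. So $F'\le-\frac12$ on $[x+C,y-C]$. As $F(x)=0\le F(y)$, the length $y-x$ is bounded. This proves (ii), and (iii) follows.

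Finally, $\tau$ is strictly increasing and has a zero $p_2\in(p_1,p_3)$. There $\Psi(p_2)=-p_2$, so $p_2=-v+O(1)$ by (iii). ∎

### 5.2. The lower bound

The function $F'$ vanishes at every atom of $\mu$. We show that this forces the realized flow to be extremely flat, which is possible only if the atoms are dense.

**Proposition 5.3.** *Let $x_0\in[p_k,p_{k+1}]$ be at distance at least $3\ell$ from both endpoints, where $\ell\ge C$. Then a planned time lies within $C\ell^{-1/3}$ of $x_0$, and $|\kappa_kh(x_0)-1|\le Ce^{-c\ell^{2/3}}$.*

*Proof.* Move the origin to $x_0$. Call a quantity *negligible*, and denote it by $\varrho$, if its modulus is at most $Ce^{-c\ell^{2/3}}$. Such bounds absorb powers of $\ell$. The proof has five parts.

**Part 1.** Let $\nu=\kappa_k\mu-dx$. On $[-2\ell,2\ell]$ we have $\Psi'=H_{1/2}\nu$. Choose a primitive $f$ of $\nu$ such that $H_{1/2}f=\Psi-v$ on that interval. By Lemma 5.2, $|f(x)|\le C(1+|x|)$.

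Put $V=H_1f$. Gaussian decay makes $V-F$ and $V'-F'$ negligible on $[-\ell,\ell]$. By (4),
$$V\ge-|\varrho|\ \text{ on }[-\ell,\ell],\qquad V\text{ and }V'\text{ are negligible at the planned times in }[-\ell,\ell]. \tag{5}$$

**Part 2.** Define
$$\varepsilon=\ell^{-4/3},\qquad a=\sqrt{1-\varepsilon},\qquad s=(a^2+a^{-2})^{-1}\le\tfrac12,$$
$$\omega(x)=e^{-\varepsilon x^2/2},\qquad w(x)=e^{-(a^{-2}-a^2)x^2/2},$$
$$q=H_s(\omega\nu),\qquad q_0=H_s(\omega f),\qquad q_1=H_{a^{-2}}(\omega f).$$
The last three functions and their derivatives are bounded by $C(1+|t|)e^{-\varepsilon t^2/4}$. Since $\varepsilon\ell^2=\ell^{2/3}$, the region $|t|>\ell$ contributes negligibly to the integrals in Parts 3 and 4.

A Gaussian integration gives
$$\omega(x)\omega(y)\int G_s(at-x)G_s(t/a-y)\,dt=\omega(x)\omega(y)G_1(x/a-ay)=w(x)G_1(x-y).$$
Therefore
$$\int wV'\,d\nu=\int q(at)\,q(t/a)\,dt,\qquad\int wV\,d\nu=\int q(at)\,q_0(t/a)\,dt. \tag{6}$$

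**Part 3.** The Fourier transform of $q$ is bounded by $C\ell e^{-s\xi^2/2}$. Splitting frequencies at $|\xi|=\frac14\ell^{1/3}$ gives $\|q'\|\le\frac14\ell^{1/3}\|q\|+\varrho$. Hence $\|tq'\|\le\frac14\ell^{4/3}\|q\|+\varrho$.

The dilations $U_aq=\sqrt a\,q(a\,\cdot)$ form a unitary group with generator $t\partial_t+\frac12$. So
$$\|U_aq-U_{1/a}q\|\le|\log a^2|\,\|tq'+q/2\|\le(\tfrac12+\varepsilon)\|q\|+\varrho .$$
By (6),
$$\int wV'\,d\nu=\|q\|^2-\tfrac12\|U_aq-U_{1/a}q\|^2\ \ge\ \tfrac12\|q\|^2+\varrho. \tag{7}$$

**Part 4.** We now bound the same integral from above. On $[-\ell,\ell]$ we have $|w'|\le3\ell^{-1/3}w$. Using (5) and then (6),
$$\begin{aligned}\int wV'\,d\nu&=\int w'V\,dx+\varrho\ \le\ 3\ell^{-1/3}\int wV\,dx+\varrho\\&=-3\ell^{-1/3}\int wV\,d\nu+\varrho\ \le\ 3\ell^{-1/3}\|q\|\,\|q_0\|+\varrho.\end{aligned} \tag{8}$$

It remains to bound $\|q_0\|$. Completing a square shows that $q_1(t)=a\,e^{-a^2\varepsilon t^2/2}V(a^2t)$. By (5) and Lemma 5.2(ii), $q_1$ is negligible at some point of each interval of length $C$ in $[-\ell,\ell]$. Poincaré's inequality on these intervals gives $\|q_1\|\le C\|q_1'\|+\varrho$.

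Since $q_1=H_{a^{-2}-s}q_0$, we have $\|q_1'\|\le\|q_0'\|$ and $\|q_0-q_1\|\le C\|q_0'\|$. Thus $\|q_0\|\le C\|q_0'\|+\varrho$.

The identity $H_s(xg)=tH_sg+s(H_sg)'$ yields $(1+\varepsilon s)q_0'=q-\varepsilon tq_0$. So $\|q_0'\|\le\|q\|+\ell^{-1/3}\|q_0\|+\varrho$. For large $\ell$ we conclude that $\|q_0\|\le C\|q\|+\varrho$. Now (7) and (8) imply
$$\|q\|\le Ce^{-c_1\ell^{2/3}}\quad\text{for some }c_1>0. \tag{9}$$

**Part 5.** Fix a Schwartz function $\chi\ge0$ with integral $1$ and Fourier transform supported in $[-1,1]$. Set
$$b^2=2\int x^2\chi,\qquad\Xi=\sqrt{c_1}\,\ell^{1/3},\qquad\varphi(x)=(1-\Xi^2x^2/b^2)\,\chi(\Xi x).$$
The Fourier transform of $\varphi$ is supported in $[-\Xi,\Xi]$. By Plancherel's theorem and (9),
$$\Big|\int\varphi\,\omega\,d\nu\Big|\le e^{s\Xi^2/2}\|\varphi\|\,\|q\|=\varrho .$$
On the other hand, $\Xi\int\varphi\,\omega\,dx\to\frac12$ as $\ell\to\infty$. Hence $\int\varphi\,\omega\,d\mu>0$. Since $\varphi\le0$ for $|x|\ge b/\Xi$, some planned time satisfies $|x|<b/\Xi$.

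Finally, let $s'=1/(2-\varepsilon)\ge s+\varepsilon/4$. Then
$$|\kappa_kh(0)-1|=|H_{1/2}\nu(0)|=\sqrt{2s'}\,|H_{s'-s}q(0)|\le C\varepsilon^{-1/4}\|q\|=\varrho .\qquad∎$$

### 5.3. Gauss rules with many nodes

The upper bound rests on a property of Gauss rules: when the nodes are too dense, the atoms must spread out relative to them. We first construct one example. It is a comb with slowly varying spacing, as in the heuristic of Abbott and Machta (2019). We take it to be a Clark measure of a Blaschke product, which gives an exact formula for its Gaussian convolution.

**Lemma 5.4.** *For every $D>0$ there is a $K$ with the following property. For all large $R$, some node set $\mathbf y$ has at most $2\lceil KR^{4/3}\rceil$ nodes and satisfies $N_{\mathbf y}\ge\frac12Z_{\mathbf y}+D$ on $[-2R,-R]$.*

*Proof.* Fix $K$ with $K^3/500\ge D+10$, and let $m=\lceil KR^{4/3}\rceil$. Error terms refer to $R\to\infty$ and are uniform in $x$. There are four parts.

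**Part 1.** Define
$$\Theta(\zeta)=(m+1)\pi+2m\arctan\frac\zeta R,\qquad\xi(\zeta)=\Theta'(\zeta)=\frac{2mR}{R^2+\zeta^2},$$
$$B(\zeta)=e^{i\Theta(\zeta)}=-\Big(\frac{\zeta-iR}{\zeta+iR}\Big)^m.$$
On the real line $\Theta$ increases from $\pi$ to $(2m+1)\pi$. In the strip $|\operatorname{Im}\zeta|\le R/2$ we have $\Theta^{(j)}=O(R^{4/3-j})$ for $1\le j\le4$.

Let $\rho$ put mass $2\pi/\xi(y)$ at each of the $m$ real points $y$ where $\Theta(y)\in2\pi\mathbb Z$. Comparing poles and values at infinity gives
$$\int\frac{d\rho(y)}{\zeta-y}=\pi\cot\frac{\Theta(\zeta)}2=-\pi i\,\frac{1+B(\zeta)}{1-B(\zeta)}. \tag{10}$$

Put $u=H_1\rho-1$. Define a phase $P$ by $P(x)=\operatorname{Re}\Theta(x+i\xi(x))$ where $\xi(x)\ge2$, and $P(x)=\Theta(x)$ elsewhere. Taylor's formula gives
$$P=\Theta-\tfrac12\xi^2\xi'+o(1)\qquad\text{where }\xi\ge2. \tag{11}$$
Thus $P$ is continuous except for two jumps of size $o(1)$. We claim that, for integers $k$,
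$$P(x)=k\pi\quad\Longrightarrow\quad(-1)^ku(x)>0. \tag{12}$$

**Part 2.** Suppose $\xi(x)<2$. If $k$ is even, then $x$ is an atom of mass greater than $\pi$, so $H_1\rho(x)>\sqrt{\pi/2}>1$. If $k$ is odd, differentiating (10) gives
$$\int(x-y)^{-2}d\rho(y)=\pi\xi(x)/2<\pi.$$
Since $t^2G_1(t)\le2/(e\sqrt{2\pi})$, we get $H_1\rho(x)<\sqrt{2\pi}/e<1$.

**Part 3.** Suppose $\eta\doteq\xi(x)\ge2$, and note that $\eta=O(R^{1/3})$. Moving the contour down to the real axis shows that
$$G_1(x-y)=\operatorname{Re}\frac i\pi\int_{\mathbb R+i\eta}\frac{G_1(x-\zeta)}{\zeta-y}\,d\zeta .$$
Integrate against $\rho$ and use (10). With $\zeta_0=x+i\eta$, this gives
$$u(x)=2\operatorname{Re}\int_{\mathbb R+i\eta}G_1(x-\zeta)\frac{B(\zeta)}{1-B(\zeta)}\,d\zeta=2e^{\eta^2/2}\operatorname{Re}\{B(\zeta_0)J\},$$
where
$$J=\int\frac{G_1(t)\,e^{i\mathcal E(t)}}{1-B(\zeta_0+t)}\,dt,\qquad\mathcal E(t)=\Theta(\zeta_0+t)-\Theta(\zeta_0)-\eta t .$$

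The bound on $\Theta''$ gives $|\mathcal E(t)|\le O(R^{-2/3})\,|t|(\eta+|t|)\le o(1)(|t|+t^2)$. At $\zeta=\zeta_0+t$ we have $\log(1/|B|)\ge2mR\eta/(R^2+|\zeta|^2)$, and so
$$\Big|\frac B{1-B}\Big|\le\frac1{\log(1/|B|)}\le\frac1{\eta^2}\Big(1+\frac{|t|+\eta}R\Big)^2.$$
Therefore $|J-1|\le\eta^{-2}+o(1)\le\frac12$. The argument of $B(\zeta_0)$ is $P(x)$, so (12) follows.

**Part 4.** By (12), an interval on which $P$ is continuous and has increment $\Delta$ contains at least $\Delta/\pi-2$ zeros of $u$. So $(x,\infty)$ contains at least $2m+1-P(x)/\pi-7$ zeros. By Fact 1 there are at most $2m$ zeros in all.

Let $\mathbf y$ consist of these zeros, with one omitted if their number is odd. Then $\mathbf y$ has between $2m-8$ and $2m$ nodes, and
$$Z_{\mathbf y}\le P/\pi+6.$$

Either $\rho=\mu_{\mathbf y}$, or Fact 1 applied to $\rho-\mu_{\mathbf y}$ places an atom of $\rho$ between any two atoms of $\mu_{\mathbf y}$. In both cases $\mu_{\mathbf y}$ has at most $m+2-\Theta(x)/2\pi$ atoms in $(x,\infty)$. It has at least $m-4$ atoms in all, so
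$$N_{\mathbf y}\ge\Theta/2\pi-6.$$

On $[-2R,-R]$ we have $\xi\ge2m/(5R)$ and $\xi'\ge4m/(25R^2)$. There (11) yields
$$N_{\mathbf y}-\tfrac12Z_{\mathbf y}\ \ge\ \frac{\xi^2\xi'}{4\pi}-10\ \ge\ \frac{K^3}{500}-10\ \ge\ D.\qquad∎$$

**Proposition 5.5.** *For every $D>0$ there is a $C_D$ with the following property. If $N_{\mathbf z}\le\frac12Z_{\mathbf z}+D$ on $\mathbb R$, then $Z_{\mathbf z}(z_1+R)\le C_DR^{4/3}$ for all $R\ge1$.*

*Proof.* Let $R$ be large, and take $\mathbf y$ and $m=\lceil KR^{4/3}\rceil$ from Lemma 5.4 with $D+1$ in place of $D$. Translate $\mathbf z$ so that $z_1=1-2R$. It suffices to show that $Z_{\mathbf z}(-R)<2m$.

Suppose not. Then $Z_{\mathbf y}-Z_{\mathbf z}$ is nonpositive on $[-R,\infty)$. It is nonnegative and nondecreasing on $(-\infty,-2R]$. So it attains its maximum at some $x\in[-2R,-R]$. Lemma 2.3 gives
$$N_{\mathbf z}(x)\ \ge\ N_{\mathbf y}(x)-\tfrac12\big(Z_{\mathbf y}(x)-Z_{\mathbf z}(x)+1\big)\ \ge\ \tfrac12Z_{\mathbf z}(x)+D+\tfrac12,$$
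a contradiction. ∎

### 5.4. The upper bound

The plan $\mu$ is not itself a Gauss rule, because the dynamics change near $p_1$, $p_2$ and $p_3$. We show that each change costs only a bounded number of sign changes.

**Proposition 5.6.** *Only $O(1)$ planned times lie within any fixed distance of $p_1$, $p_2$ or $p_3$. For $R\ge1$, at most $CR^{4/3}$ planned times in $[p_k,p_{k+1}]$ lie within distance $R$ of an endpoint.*

*Proof.* It is enough to bound the constants along an arbitrary sequence of equilibria with $L\to\infty$.

Consider a corresponding sequence of measures $\nu$ with $\|\nu\|_*=O(1)$. Call it *nondegenerate* at $p\in\{p_1,p_2,p_3\}$ if, after $p$ is moved to the origin, no subsequence tends vaguely to zero. Under the bound on $\|\nu\|_*$, vague convergence implies locally uniform convergence of $H_s\nu$ in $\mathbb C$. By compactness and Hurwitz's theorem, nondegeneracy therefore has the following consequence.

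(N) *Within any fixed distance of $p$, the function $H_{1/2}\nu$ has $O(1)$ zeros, and its maximum modulus on each unit interval is bounded away from zero.*

The rest of the proof has four parts. A subscript $\infty$ denotes a subsequential limit after translation by $p$.

**Part 1.** We claim that $\lambda_\infty$ is never equal almost everywhere to a real-analytic function.

Some planned time stays at bounded distance from $p$, so (4) gives a point $z$ with $H_{1/2}\lambda_\infty(z)=1$. At $p_1$ or $p_3$, the function $\lambda_\infty$ equals $\kappa_1$ or $\kappa_2$ on a half-line. If it were analytic, it would be a constant other than $1$, which is impossible.

At $p_2$, the function $\lambda_\infty$ equals $\kappa_1h_\infty$ on the left and $\kappa_2h_\infty$ on the right, where $h_\infty=H_{1/2}\mu_\infty$. Since $\lambda_\infty\ne0$, the function $h_\infty$ is positive. So $\lambda_\infty$ has a jump, and the claim holds.

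It follows that $\lambda-H_{1/2}\rho$ is nondegenerate whenever $\|\rho\|_*=O(1)$. Take $\rho=dx$. By (N), $F'$ has $O(1)$ zeros near $p$, which proves the first assertion.

Also, $\mu-dx$ is nondegenerate at $p_1$ and $p_3$, since $\mu_\infty$ vanishes on a half-line. So only $O(1)$ busy periods begin near these points. Hence a neighborhood of $p$ of fixed size splits into $O(1)$ intervals, on each of which, almost everywhere,
$$\lambda=\kappa h\quad\text{or}\quad\lambda=\kappa. \tag{13}$$
Here $\kappa$ is a slope *adjacent* to $p$. This means $\kappa_1$ at $p_1$, $\kappa_2$ at $p_3$, and either slope at $p_2$.

**Part 2.** Let $x_1<\dots<x_{n+1}$ be the planned times in $I=[p_k,p_{k+1}]$. By Rolle's theorem, $F'$ has a zero in each interval $(x_j,x_{j+1})$. Choose one in each. Together with $x_1,\dots,x_n$, these form a node set $\mathbf z$. Write $\hat\mu=\mu_{\mathbf z}$. At every node,
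$$H_{1/2}\lambda=H_1\hat\mu=1. \tag{14}$$

The function $\log H_1\hat\mu(x)+x^2/2$ is convex. So between consecutive nodes at distance $g$ we have $H_1\hat\mu\le e^{g^2/8}$. The gaps $g$ are bounded by Lemma 5.2(ii), and $H_1\hat\mu<1$ outside $[z_1,z_{2n}]$. Thus $\|\hat\mu\|_*=O(1)$.

Let $p$ be an endpoint of $I$ and $\kappa$ an adjacent slope. We claim that $\kappa\,dx-\hat\mu$ and $\kappa\mu-\hat\mu$ are nondegenerate at $p$. Let $z$ be a limit of nodes at bounded distance from $p$. By (14),
$$H_1(\kappa\,dx-\hat\mu_\infty)(z)=\kappa-1\ne0,\qquad H_1(\kappa\mu_\infty-\hat\mu_\infty)(z)=H_{1/2}(\kappa h_\infty-\lambda_\infty)(z).$$
The function $\kappa h_\infty-\lambda_\infty$ is nonzero by Part 1. It does not change sign, because $\lambda\ge\kappa h$ near $p_1$ and $p_3$, while $\kappa_1h\le\lambda\le\kappa_2h$ near $p_2$. So the second quantity is nonzero as well, proving the claim.

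**Part 3.** For a small real $\theta$, put
$$\nu=\lambda-(1+\theta)H_{1/2}\hat\mu,\qquad\tilde\nu=\kappa_k\mu-(1+\theta)\hat\mu .$$
When $\theta=0$, the analytic function $H_{1/2}\nu$ is not identically zero and vanishes at the $2n$ nodes. Under a small change of $\theta$, each zero of odd order yields a nearby sign change. For one of the two signs of $\theta$, at least half of the nodes that are zeros of even order yield two each. So we can choose $|\theta|\le1/L$ such that
$$S(H_{1/2}\nu;I^1)\ge2n,$$
where $I^r$ denotes the $r$-neighborhood of $I$. Since $\theta\to0$, all the nondegeneracy statements remain valid with $(1+\theta)\hat\mu$ in place of $\hat\mu$.

By (N), Lemma 2.4 applies to $\nu$, with points $y,y'$ just outside $I^1$. It gives $S(\nu;I^r)\ge2n$ for a fixed $r$. By (13), Part 2 and (N), only $O(1)$ of these sign changes occur within a fixed distance of the endpoints of $I$. On the rest of $I$ we have $\nu=H_{1/2}\tilde\nu$. Hence
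$$S(H_{1/2}\tilde\nu;I)\ge2n-O(1).$$
The measure $\tilde\nu$ is nondegenerate at both endpoints. A second use of Lemma 2.4 gives, for a fixed $r'$,
$$S(\tilde\nu;I^{r'})\ge2n-O(1). \tag{15}$$

**Part 4.** The negative atoms of $\tilde\nu$ are among the $n$ atoms of $\hat\mu$, and its positive atoms are planned times. By (15), all but $O(1)$ atoms of $\hat\mu$ belong to a sequence in $I^{r'}$ in which they alternate with planned times. By Part 1, all but $O(1)$ of those planned times lie in $I$. Therefore, uniformly in $x$,
$$N_{\mathbf z}(x)\le\#\{j:x_j\le x\}+O(1)\le\tfrac12Z_{\mathbf z}(x)+O(1).$$
Proposition 5.5 now gives the required bound at the left endpoint. The same inequality holds when atoms and nodes are counted from the right. Applying Proposition 5.5 to $-\mathbf z$ gives the bound at the right endpoint. ∎

*Proof of Theorem 5.1.* Recall that $p_k=t_k+O(1)$ in the rescaled units. Statement (c) follows from Proposition 5.3. Applying (c) at distances between $d/4$ and $d/2$ from an endpoint gives the lower bound in (b). Proposition 5.6 gives the upper bound. Both intervals $I_k$ have length proportional to $L$, and only $O(1)$ planned times lie outside them. So (a) follows from (b). ∎

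## 6. Conclusion

Under exact timing, equilibrium behavior keeps drivers from choosing a common departure time. Under arbitrarily small Gaussian timing errors, it makes them choose from a finite list. At a bottleneck this list has of order $\sigma^{-4/3}$ entries. Away from three instants, it is so finely balanced that the flow on the road is almost exactly Vickrey's.

Three questions are not settled here:

1. the leading constant in Theorem 5.1(a);
2. uniqueness of the $\sigma$-equilibrium at a bottleneck;
3. the exponent on general networks, which Theorem 4.1 places between $1$ and $2$.

Our proof of finiteness uses the analyticity of the Gaussian density, and we make no claim about other error distributions.

## References

Abbott, M.C., Machta, B.B., 2019. A scaling law from discrete to continuous solutions of channel capacity problems in the low-noise limit. *Journal of Statistical Physics* 176, 214–227.

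Arnott, R., de Palma, A., Lindsey, R., 1990. Economics of a bottleneck. *Journal of Urban Economics* 27, 111–130.

arXiv:2612.08808, 2026. Support transitions and the high-amplitude counting law for the peak-constrained scalar Gaussian channel.

arXiv:2612.10235, 2026. Support asymptotics of the capacity-achieving input distribution for the amplitude-constrained Gaussian channel via heat flow.

Bressan, A., Han, K., 2013. Existence of optima and equilibria for traffic flow on networks. *Networks and Heterogeneous Media* 8, 627–648.

Cominetti, R., Correa, J., Larré, O., 2015. Dynamic equilibria in fluid queueing networks. *Operations Research* 63, 21–34.

Dytso, A., Yagli, S., Poor, H.V., Shamai, S., 2020. The capacity achieving distribution for the amplitude constrained additive Gaussian channel: an upper bound on the number of mass points. *IEEE Transactions on Information Theory* 66, 2006–2022.

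Firdaus, I.M.T.H., Barletta, L., Dytso, A., 2026. An $A^{4/3}$ lower bound on the support cardinality of the amplitude-constrained AWGN channel. arXiv:2612.01667.

Friesz, T.L., Bernstein, D., Smith, T.E., Tobin, R.L., Wie, B.W., 1993. A variational inequality formulation of the dynamic network user equilibrium problem. *Operations Research* 41, 179–191.

Ghazanfari, S., van Leeuwen, D., Ravner, L., Núñez Queija, R., 2021. Commuter behavior under travel time uncertainty. *Performance Evaluation* 148, 102200.

Glicksberg, I.L., 1952. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the American Mathematical Society* 3, 170–174.

Han, K., Friesz, T.L., Yao, T., 2013. Existence of simultaneous route and departure choice dynamic user equilibrium. *Transportation Research Part B* 53, 17–30. Numbering as in arXiv:1211.0898.

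Karlin, S., 1968. *Total Positivity*, Vol. I. Stanford University Press.

Karlin, S., Studden, W.J., 1966. *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience.

Matano, H., 1982. Nonincrease of the lap-number of a solution for a one-dimensional semilinear parabolic equation. *Journal of the Faculty of Science, University of Tokyo, Section IA* 29, 401–441.

Mattingly, H.H., Transtrum, M.K., Abbott, M.C., Machta, B.B., 2018. Maximizing the information learned from finite data selects a simple model. *Proceedings of the National Academy of Sciences* 115, 1760–1765.

Meunier, F., Wagner, N., 2010. Equilibrium results for dynamic congestion games. *Transportation Science* 44, 524–536.

Smith, J.G., 1971. The information capacity of amplitude- and variance-constrained scalar Gaussian channels. *Information and Control* 18, 203–219.

Vickrey, W.S., 1969. Congestion theory and transport investment. *American Economic Review* 59, 251–260.

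Wang, H., Barletta, L., Dytso, A., 2025. An improved lower bound on cardinality of support of the amplitude-constrained AWGN channel. arXiv:2512.22691.

Zhu, D.L., Marcotte, P., 2000. On the existence of solutions to the dynamic user equilibrium problem. *Transportation Science* 34, 402–414.
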